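# How Smooth Can a Smoothed ReLU Be? Sharp Thresholds for Gradient Descent with Logistic Loss on Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterji, Long and Bartlett showed that randomly initialized gradient descent interpolates using Huberized ReLU networks of width $p$ and depth $L$, for a smoothing parameter $h$ that is exponentially small in $L$. We determine how large $h$ can be. For every smoothed ReLU, $h\le 2\sqrt\pi/(L\sqrt p)$ suffices to fit nondegenerate data with polynomial width and time. The constant $2\sqrt\pi$ is optimal. If $h$ is larger by a factor $1+\varepsilon$, then on every dataset a wide Huberized ReLU network needs width or training time that is *doubly* exponential in $L$. We match this with an upper bound. For Swish the sharp threshold is $h=32^{1/3}/(L^{1/3}\sqrt{\pi p})$, and the cost beyond it is singly exponential.

## 1 Introduction

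Rounding off the corner of the ReLU makes the training loss smooth, which is convenient for analyzing gradient descent. Chatterji, Long and Bartlett [CLB21] used this to prove that the logistic loss of a deep network of fixed width tends to zero. Their guarantee for random initialization rounds the corner over an interval of length
$$h=\frac{(1+24L)\log n}{6L^3(6p)^{(L+1)/2}},$$
where $n$ is the sample size. Pre-activations have size about $p^{-1/2}$, so in a deep network this interval typically contains none of them. We ask how much smoothing gradient descent can tolerate.

The answer is a sharp threshold. Write $\beta=h\sqrt p$. Under the initialization of [CLB21], the Huberized ReLU and Swish have the critical depths
$$L_{\mathrm H}=\frac{2\sqrt\pi}{\beta}\qquad\text{and}\qquad L_{\mathrm S}=\frac{32}{\pi^{3/2}\beta^3}.\tag{1}$$
Up to the critical depth, gradient descent with one constant step size interpolates at polynomial width. At $k$ layers beyond it, the width or training time needed is $\exp(2^{k\pm O(\log L)})$ for the Huberized ReLU. For Swish it is $2^{\Theta(k)}$, once $k$ exceeds a multiple of $L^{2/3}$. Every smoothed ReLU is trainable up to depth $L_{\mathrm H}$, so the Huberized ReLU is the worst case. We also exhibit a smoothing with no critical depth.

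The lower bounds come from following the norm of the hidden layers. Each Huberized layer subtracts about $\beta/(2\sqrt\pi)$ from this norm. Once the pre-activations fall into the quadratic piece of the activation, each layer squares the rescaled norm. We show that this collapse persists on a ball around the initial weights. For the upper bounds we show that gradient descent succeeds whenever the forward signal is stable, even if the gradients are exponentially large. Both directions use one perturbation estimate, in which every product of layers is measured against its own growth rate.

The closest lower bounds concern linear networks. Shamir [Sha19] proved that training time is exponential in the depth at width one. Hu, Xiao and Pennington [HXP20] extended this to widths almost linear in the depth. Like theirs, our proofs find a flat region around the initialization. Their obstruction disappears at polynomial width [DH19], and polynomial width also suffices for ReLU networks [ALS19, CCZG21]. Ours persists up to doubly exponential width, for an activation within $O(1/L)$ of the ReLU on the scale of the pre-activations.

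For smooth activations, Du et al. [DLL+19] obtain convergence at width $2^{O(L)}$, with the squared loss and a different normalization. The scale $1/(L\sqrt p)$ does appear in an appendix of [CLB21], where $h<1/(50L\sqrt p)$ is shown to preserve the hidden norms at initialization. Neither convergence at that scale nor failure beyond it is proved there.

Section 2 describes the setting and Section 3 states the results. Section 4 proves the lower bounds, and Section 5 discusses limitations. The appendices contain further related work, the proofs of the technical lemmas, and the proofs of the upper bounds.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. Let $z_+=\max\{z,0\}$, let $Z\sim\mathcal N(0,1)$, and let $\theta=\mathbb EZ_+=1/\sqrt{2\pi}$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. The absolute constant $C_0$ in the theorems is chosen last and is sufficiently large.

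### 2.2 The Setting

The network, loss and initialization are those of [CLB21]. For $L\ge2$, let
$$f_V(x)=V_{L+1}\phi(V_L\cdots\phi(V_1x)),\qquad J(V)=\frac1n\sum_{s=1}^n\log\big(1+e^{-y_sf_V(x_s)}\big).$$
Here $V_1,\dots,V_L\in\mathbb R^{p\times p}$, $V_{L+1}\in\mathbb R^{1\times p}$, $\|x_s\|=1$ and $y_s\in\{-1,1\}$. Inputs of lower dimension are padded with zeros. The entries of $V^{(1)}$ are independent, with law $\mathcal N(0,2/p)$ in the hidden layers and $\mathcal N(0,1)$ in the last layer. Gradient descent sets $V^{(t+1)}=V^{(t)}-\alpha_t\nabla J_t$, where $\alpha_t\ge 0$, $J_t=J(V^{(t)})$ and $\nabla J_t=\nabla J(V^{(t)})$.

The activation is $\phi(z)=h\psi(z/h)$. Throughout, $\beta=h\sqrt p\in(0,1]$ and $\delta\in(0,1)$.

**Definition 2.1.** A function $\psi$ is a *smoothed ReLU* if

- $\psi(0)=0$, $|\psi'|\le2$, and $\psi'$ is $2$-Lipschitz;
- $|z\psi'(z)-\psi(z)|\le1/2$ for all $z$;
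- $\psi(z)/z$ tends to $1$ as $z\to\infty$ and to $0$ as $z\to-\infty$.

This is the definition in [CLB21], with two constants relaxed from $1$ to $2$ and with the slopes of the ReLU imposed at infinity. Integrating $|(\psi(z)/z)'|\le1/(2z^2)$ gives
$$|\psi(z)-z_+|\le\tfrac12,\qquad |z\psi'(z)-z_+|\le1.\tag{2}$$
We consider three examples.

1. The *Huberized ReLU* equals $0$ for $z\le0$, $z^2/2$ on $[0,1]$, and $z-1/2$ for $z\ge1$.
2. *Swish* is $z/(1+e^{-2z})=z(1+\tanh z)/2$. We omit the factor $1/1.1$ used in [CLB21], so that $\phi$ tends to the ReLU as $h\to0$.
3. The *balanced* activation is $z\sin\big(\frac\pi4(1+\tanh z)\big)$.

Definition 2.1 is checked by differentiating and using $\cosh z\ge\sqrt2|z|$ and $\cosh^2z\ge2|z|$.

For $q\ge0$, define nonnegative functions $F,A,R$ by
$$F(q)^2=2\mathbb E\,\psi(qZ)^2,\qquad A(q)^2=2\mathbb E\,\psi'(qZ)^2,\qquad R(q)^2=2\mathbb E\,[Z^2\psi'(qZ)^2].$$
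Let $q_0=\sqrt2/\beta$ and $q_\ell=F(q_{\ell-1})$. At infinite width, $q_\ell/q_0$ is the norm of hidden layer $\ell$.

## 3 Main Results

### 3.1 Lower Bounds

The first two theorems hold for every dataset, including one with a single example. The step sizes may be chosen with full knowledge of the data and the initialization.

**Theorem 3.1.** *Let $\psi$ be the Huberized ReLU, let $T=\exp(2^{L-L_{\mathrm H}}/L^{C_0})$, and suppose that $(L\log(4n/\delta))^{C_0}\le p\le T$. With probability at least $1-\delta$,*
$$|f_V(x_s)|\le T^{-2}\quad\text{and}\quad\|\nabla_Vf_V(x_s)\|\le T^{-2}\qquad\text{for all $s$, whenever }\|V-V^{(1)}\|\le1/p.\tag{3}$$
*On this event, $J_t\ge\log2-T^{-1/3}$ in each of the following cases.*

1. *The step sizes satisfy $\sum_{i<t}\alpha_i\le T$.*
2. *We have $t\le\frac12\log T$, the path up to $V^{(t)}$ has length at most $T$, and $\nabla J$ is $(2/\alpha_i)$-Lipschitz on the segment $[V^{(i)},V^{(i+1)}]$ for every $i<t$.*

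Case 1 is a doubly exponential bound on training time. Case 2 allows step sizes of any magnitude that respect the local smoothness, as is required by the descent lemma in [CLB21]. Exponentially many such steps are still needed. Also, (3) shows that the tangent margin assumed in [CLB21] is at most $T^{-2}$ on every dataset.

**Theorem 3.2.** *Let $\psi$ be Swish, let $T=2^{(L-L_{\mathrm S})/5-C_0L^{2/3}}$, and suppose that $(L\log(4n/\delta))^{C_0}\le p\le T$. With probability at least $1-\delta$, we have $J_t\ge\log2-1/T$ whenever $\sum_{i<t}\alpha_i\le T$.*

### 3.2 Matching Upper Bounds

Our condition on the data involves only the first layer.

**Assumption 3.3.** For $v\sim\mathcal N(0,2I/p)$, the matrix $H_{rs}=p\,\mathbb E[\phi(v\cdot x_r)\phi(v\cdot x_s)]$ has least eigenvalue at least $\lambda\in(0,1]$.

Let $\lambda_0$ be the least eigenvalue of this matrix for the ReLU. It depends only on the inner products of the inputs. It is positive if no two inputs are parallel, since the functions $v\mapsto(v\cdot x_s)_+$ then have their kinks on distinct hyperplanes. By (2) and the triangle inequality, $\lambda_{\min}(H)^{1/2}\ge\lambda_0^{1/2}-\beta\sqrt n/2$. So the assumption holds with $\lambda=\lambda_0/4$ whenever $\beta\le\sqrt{\lambda_0/n}$.

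Define
$$\kappa(q)=\max\Big\{\frac{F(q)}q,\ \frac q{F(q)},\ |F'(q)|,\ \frac{R(q)}{A(q)}\Big\},\qquad K=\prod_{\ell=0}^{L-1}\kappa(q_\ell),\qquad\Lambda=\prod_{\ell=0}^{L-1}\max\{1,A(q_\ell),R(q_\ell)\}.$$

**Theorem 3.4.** *There are absolute constants $C_1,C_2$ such that the following holds for every smoothed ReLU. Under Assumption 3.3, let $M=KLn\log(4/(\beta\delta))/\lambda$ and suppose that $p\ge M^{C_0}$. Use the constant step size $\alpha=1/(M^{C_1}p\Lambda^2)$. With probability at least $1-\delta$, for all $t\ge1$,*
$$J_t\le\max\Big\{\frac{M^{C_2}}t,\ e^{-p^{1/4}}\Big\}\qquad\text{and}\qquad J_t\le\frac{p^4\Lambda^2}t.$$

The quantity $\Lambda$ measures gradient explosion and can be exponential in $L$. It affects neither the width nor the first bound on $J_t$. It remains to estimate $K$.

**Proposition 3.5.**

1. *For every smoothed ReLU, if $L\le L_{\mathrm H}$ then $K\le L^C$.*
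2. *For the Huberized ReLU, $\Lambda=1$ and $K\le(L+1)\exp(6\cdot2^{L-L_{\mathrm H}})$.*
3. *For Swish, $K\le L^C2^{C(L-L_{\mathrm S})_+}$.*
4. *For the balanced activation, if $\beta\le c$ then $K=1$ at every depth.*

To compare the bounds, fix $\delta$, fix $\varepsilon\in(0,1)$, fix a dataset with no two inputs parallel, and let $L$ be large. Solving (1) for $h$ gives the thresholds $h_c$ below. The lower bounds concern widths above the polynomial in Theorems 3.1 and 3.2, and "time" means $\sum_t\alpha_t$.

| | Huberized ReLU | Swish |
|---|---|---|
| Threshold $h_c$ | $2\sqrt\pi/(L\sqrt p)$ | $32^{1/3}/(L^{1/3}\sqrt{\pi p})$ |
| $h\le h_c$: width and steps that suffice | $\mathrm{poly}(L,\log\frac1\beta)$ | $\mathrm{poly}(L,\log\frac1\beta)$ |
| $h\ge(1+\varepsilon)h_c$: width or time needed | at least $\exp(2^{\varepsilon L/3})$ | at least $2^{\varepsilon L/11}$ |

Part 2 of Proposition 3.5 shows that the exponent $L-L_{\mathrm H}$ in Theorem 3.1 is correct up to an additive $O(\log L)$. Part 3 shows that the exponent in Theorem 3.2 is correct up to a constant factor once $L-L_{\mathrm S}\ge10C_0L^{2/3}$.

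Theorem 3.4 also covers the small $h$ of [CLB21]. Their analysis uses two step sizes and a restart. Its first stage has length proportional to $n^{2+24L}$, and its final rate contains the factor $(6p)^{2L+5}$. Under Assumption 3.3, we obtain $J_t\le p^4/t$ with a single step size. Our width is polynomial in $n$, whereas theirs is polylogarithmic in $n$ when the tangent margin is constant.

## 4 Proofs of Theorems 3.1 and 3.2

### 4.1 Technical Tools

The four lemmas in this subsection are proved in Appendix B. The first two concern the functions $F$, $A$ and $R$.

**Lemma 4.1.** *For every smoothed ReLU, $q>0$ and $0<\epsilon\le1/2$:*

(a) *$A(q),R(q)\le3$, $|F'(q)|\le R(q)$, and $q-\theta\le F(q)\le qA(q)$.*

(b) *If $|z'-z|\le\epsilon^2|z|$, then $|\psi'(z')-\psi'(z)|\le3\epsilon$.*

(c) *If $|q'-q|\le\epsilon^2q$, then $|A(q')-A(q)|\le 5\epsilon$, $|R(q')-R(q)|\le5\epsilon$, and $|F'(q')-F'(q)|\le C\epsilon\kappa(q)$.*

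Put $\vartheta=\theta\pi^2/8$, so that $L_{\mathrm H}=q_0/\theta$ and $L_{\mathrm S}=q_0^3/\vartheta$.

**Lemma 4.2.**

(a) *For the Huberized ReLU, $A,R\le1$ and $F$ is nondecreasing. Moreover $F(q)\le q-\theta+0.3/q$ for $q\ge1$, and $F(q)\ge0.6q^2$ for $q\le1$.*

(b) *For Swish, $F(q)=q\sqrt{1-d(q)}$ with $c\min\{1,q^{-3}\}\le d(q)\le1/2$. We have $F(q)^3\ge q^3-\vartheta$ for all $q$, and $F(q)^3\le q^3-\vartheta+Cq^{-2}$ for $q\ge1$. Also*
$$A(q)\le1+C/q,\qquad R(q)\le1+C/q^3,\qquad A(q),R(q)\le2^{-1/2}+Cq.$$

Now fix one unit input $x$, and write $V_\ell$ for the initial weights. Set
$$\xi_0=x,\qquad u_\ell=V_\ell\xi_{\ell-1},\qquad\xi_\ell=\phi(u_\ell),\qquad\Sigma_\ell=\mathrm{diag}\,\phi'(u_\ell),\qquad\hat q_\ell=q_0\|\xi_\ell\|.$$
Let $U_\ell=V_\ell$ for $\ell\le L$ and $U_{L+1}=V_{L+1}/\sqrt p$. For $0\le k<\ell\le L+1$, let
$$P_{\ell,k}=U_\ell\Sigma_{\ell-1}U_{\ell-1}\cdots\Sigma_{k+1}U_{k+1}.$$
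With $b_k=(P_{L+1,k}\Sigma_k)^\top$, the gradients are
$$\nabla_{V_k}f=\sqrt p\,b_k\xi_{k-1}^\top\quad(1\le k\le L),\qquad\nabla_{V_{L+1}}f=\xi_L^\top.\tag{4}$$
Define the growth factors
$$m_j=\max\{\tfrac12,A(\hat q_{j-1}),R(\hat q_{j-1})\},\qquad\hat\Lambda_{\ell,k}=\prod_{k<j<\ell}m_j,\qquad\hat\Lambda=\prod_{j=1}^L\max\{1,m_j\},$$
where empty products equal one. Finally, put $\omega=p^{-1/40}$ and $N=\lfloor2\omega^3p\rfloor$.

**Lemma 4.3.** *If $p\ge L^{C_0}$, then with probability at least $1-e^{-c\sqrt p}$ the following hold for all layers.*

(a) *$|\hat q_\ell-F(\hat q_{\ell-1})|\le p^{-1/4}\hat q_{\ell-1}$. For the Huberized ReLU, also $\hat q_\ell\le0.9\,\hat q_{\ell-1}^2$.*

(b) *$\|U_\ell\|_{op}\le3$.*

(c) *If $\xi_{\ell-1}\ne0$, at most $\omega^3p$ coordinates of $u_\ell$ have absolute value at most $\omega^3\|\xi_{\ell-1}\|/\sqrt p$.*

(d) *$\|P_{\ell,k}\|_{op}\le CL\hat\Lambda_{\ell,k}$, and $|v^\top P_{\ell,k}w|\le\omega\hat\Lambda_{\ell,k}$ for all unit vectors $v,w$ with at most $N$ nonzero entries.*

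The last lemma carries these estimates to nearby weights $\tilde V$. Tildes mark quantities computed at $\tilde V$.

**Lemma 4.4.** *Suppose that $p\ge L^{C_0}$ and that the conclusions of Lemma 4.3 hold. Let $\rho=\omega h$. If $\min_\ell\|\xi_\ell\|^2\ge\omega$, we may instead let $\rho=\omega^7$. If*
$$\|\tilde V-V^{(1)}\|\le\frac{\omega\rho}{\hat\Lambda\max_{0\le\ell\le L}\|\xi_\ell\|},$$
*then for $1\le\ell\le L$:*

(a) $\|\tilde u_\ell-u_\ell\|\le CL^4\|\tilde V-V^{(1)}\|\sum_{k=1}^\ell\hat\Lambda_{\ell,k}\|\xi_{k-1}\|\le\rho$;

(b) $\|\tilde b_\ell-b_\ell\|\le CL^8\omega\hat\Lambda_{L+1,\ell}$ *and* $\|\tilde b_\ell\|\le CL\hat\Lambda_{L+1,\ell}$.

In both proofs below, the lower bound on $p$ ensures that Lemma 4.3 holds for all $n$ inputs with probability at least $1-\delta$. We work on this event and treat one input at a time. Both activations satisfy $F(q)\le q$, so
$$\|\xi_\ell\|\le(1+p^{-1/4})^L\le2.$$
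The hypothesis $p\le T$ forces $L$ to exceed the critical depth, so $\beta\ge1/L$. Lemma 4.4 with $\rho=\omega h$ therefore applies whenever
$$\|\tilde V-V^{(1)}\|\le1/(p\hat\Lambda).\tag{5}$$

### 4.2 Proof of Theorem 3.1

Since $3\le p\le T$, we have $L-L_{\mathrm H}\ge C_0\log_2L+\log_2\log p$.

**Linear decay.** We have $\hat q_\ell\le2q_0\le L$, so $p^{-1/4}\hat q_\ell^2\le0.05$. As long as $\hat q_\ell\ge1$, Lemmas 4.2(a) and 4.3(a) give
$$\hat q_{\ell+1}\le\hat q_\ell-\theta+\frac{0.35}{\hat q_\ell}\le\hat q_\ell-0.04.$$
These values of $\hat q_\ell$ lie in $[1,L]$ and are $0.04$-separated, so their reciprocals sum to at most $C\log L$. Summing the first inequality shows that $\hat q_{\ell_1}<1$ for some $\ell_1\le L_{\mathrm H}+C\log L$.

**Repeated squaring at initialization.** Lemma 4.3(a) now gives $0.9\,\hat q_{\ell_1+j}\le0.9^{2^j}$. Also $\|u_{\ell+1}\|/h\le3\sqrt p\,\hat q_\ell$. Let
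$$\ell_2=\ell_1+\lceil\log_2\log p\rceil+5.$$
Then $\ell_2\le L$, because $C_0$ is large, and $\|u_{\ell_2}\|\le\omega h$.

**Repeated squaring on the ball.** Here $\hat\Lambda=1$, so (5) is the ball in (3). Fix $\tilde V$ in this ball and let $r_\ell=\|\tilde u_\ell\|/h$. By Lemma 4.4(a), $r_{\ell_2}\le2\omega$. Every hidden matrix of $\tilde V$ has operator norm at most $4$, and $0\le\phi(z)\le z^2/(2h)$. Hence $r_{\ell+1}\le2r_\ell^2$.

Since $4\omega\le p^{-1/80}$ and $2^{L-\ell_2}\ge2^{L-L_{\mathrm H}}/(L^C\log p)$, we obtain
$$2r_L\le(4\omega)^{2^{L-\ell_2}}\le\exp\big(-2^{L-L_{\mathrm H}}/L^C\big)=T^{-L^{C_0-C}}.$$
Both $\|\tilde\Sigma_L\|_{op}$ and $\|\tilde\xi_L\|$ are at most $r_L$. The output and every gradient in (4) contain one of these factors. So $|f_{\tilde V}(x)|$ and $\|\nabla f_{\tilde V}(x)\|$ are at most $C^L\sqrt p\,r_L$. Since $3\le p\le T$, this is at most $T^{-2}$ for large $C_0$. This proves (3).

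**The iterates.** On the ball, $\|\nabla J\|\le T^{-2}$ and $|J-\log2|\le T^{-2}$. In Case 1, induction shows that the iterates move by at most $T\cdot T^{-2}\le1/p$, so they remain in the ball.

In Case 2, every $W\in[V^{(i)},V^{(i+1)}]$ satisfies $\|\nabla J(W)\|\le3\|\nabla J_i\|$. Thus $\|\nabla J\|\le3^tT^{-2}\le T^{-1.45}$ along the whole path. It follows that
$$J_t\ge\log2-T^{-2}-T^{-0.45}\ge\log2-T^{-1/3}.\qquad\blacksquare$$

### 4.3 Proof of Theorem 3.2

Now $L-L_{\mathrm S}\ge C_0L^{2/3}$ and $\hat q_\ell\le2q_0\le CL^{1/3}$. The error in Lemma 4.3(a) can therefore be absorbed into the estimates of Lemma 4.2(b). As long as $\hat q_\ell\ge1$,
$$\hat q_{\ell+1}\le\hat q_\ell-c\,\hat q_\ell^{-2},\qquad\hat q_{\ell+1}^3\le\hat q_\ell^3-\vartheta+C\hat q_\ell^{-2}.$$
Over these layers, the first inequality gives $\sum\hat q_\ell^{-2}\le Cq_0$ and hence $\sum\hat q_\ell^{-1}\le Cq_0^2$. Summing the second, the first index $\ell_1$ with $\hat q_{\ell_1}<1$ satisfies $\ell_1\le L_{\mathrm S}+CL^{1/3}$. From that layer on, $\hat q_{\ell+1}\le(1-c)\hat q_\ell$.

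Consequently,
$$m_j\le1+C/\hat q_{j-1}\quad(j\le\ell_1),\qquad m_j\le2^{-1/2}\big(1+C(1-c)^{j-\ell_1}\big)\quad(j>\ell_1).$$
Let $a_\ell=2^{-(\ell-\ell_1)_+/2}$ and $Y=\exp(CL^{2/3})$. Multiplying these bounds, and using $\hat q_j\le(m_j+p^{-1/4})\hat q_{j-1}$ for $j>\ell_1$, gives
$$\hat\Lambda\le Y,\qquad\hat\Lambda_{\ell,k}\le Ya_\ell/a_k,\qquad\|\xi_\ell\|\le Ca_\ell.$$

Let $\tau=1/(pY)$ and suppose that $\|\tilde V-V^{(1)}\|\le\tau$. By (5) and Lemma 4.4,
$$\|\tilde\xi_\ell\|\le CL^5Ya_\ell,\qquad\|\tilde b_\ell\|\le CLYa_L/a_\ell.$$
By (4), the output and its gradient are bounded on this ball by
$$\eta=\sqrt p\;2^{-(L-L_{\mathrm S})/2+CL^{2/3}}.$$
Since $p\le T$, we have $T\eta/\tau\le T^{5/2}2^{-(L-L_{\mathrm S})/2+CL^{2/3}}\le1$ for large $C_0$. The iterates therefore stay in the ball while $\sum_{i<t}\alpha_i\le T$. There, $J\ge\log2-\eta\ge\log2-1/T$. $\blacksquare$

## 5 Discussion

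Under the initialization of [CLB21], the smoothing parameter can be raised from roughly $p^{-(L+1)/2}$ to $2\sqrt\pi/(L\sqrt p)$, and for their activation the constant cannot be increased. Swish and the balanced activation show that the limit depends on the shape of the smoothing.

The thresholds are specific to this initialization. Scaling up the first layer, for example, increases $q_0$. Our lower bounds do not cover steps that are both enormous and larger than the local smoothness permits, such as those of normalized gradient descent. Beyond the threshold, our matching upper bounds use a large width. We do not know whether a correspondingly long run interpolates at polynomial width. We have not optimized the degrees of the polynomials.

## Appendix A. Additional Related Work

The recursion $q_\ell=F(q_{\ell-1})$ and the factor $A^2$ come from the mean-field theory of signal propagation [PLR+16, SGGS17]. Hayou, Doucet and Rousseau [HDR19] apply this theory to smooth activations, and Lesser and Chowdhury [LC26] apply it to mixtures of tanh and Swish. Hanin and Rolnick [HR18] identify decay of the hidden norms as a cause of training failure. Xiao, Pennington and Schoenholz [XPS20] show that the infinite-width tangent kernel remains well conditioned when gradients explode. Designing an activation through its variance recursion is the idea behind self-normalizing networks [KUMH17]. Our contribution is to locate the thresholds and prove both sides of them for gradient descent at finite width.

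Three techniques below are borrowed. The net argument for products of layers, and the treatment of changed derivatives as a sparse perturbation, adapt [ALS19] and [CLB21]. The comparison of $\log(1/J_t)$ with the norm of the weights is due to Lyu and Li [LL20] and is also central to [CLB21].

## Appendix B. Omitted Proofs from Section 4.1

We use Hoeffding's and Bernstein's inequalities, and the following standard facts [Ver18].

- If $\Phi\ge0$ is $b$-Lipschitz and $g$ is a standard Gaussian vector, then $\Phi(g)$ differs from $(\mathbb E\Phi^2)^{1/2}$ by more than $r$ with probability at most $2e^{-cr^2/b^2}$.
- The unit sphere of $\mathbb R^N$ has a $1/4$-net of size at most $9^N$. The operator norm of a matrix $B$ is at most twice the maximum of $\|Bw\|$, or of $|v^\top Bw|$, over such nets.
- An $N\times p$ standard Gaussian matrix has operator norm above $\sqrt N+\sqrt p+r$ with probability at most $2e^{-cr^2}$.

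### B.1 Proof of Lemma 4.1

(a) The bound $|\psi'|\le2$ gives $A,R\le3$. In $L^2$ of the Gaussian measure,
$$F'(q)=\Big\langle\sqrt2Z\psi'(qZ),\ \sqrt2\psi(qZ)/F(q)\Big\rangle.\tag{6}$$
The second factor is a unit vector, so $|F'|\le R$. By Cauchy–Schwarz and (2),
$$F(q)\ge2\mathbb E[\psi(qZ)Z_+]\ge q-\theta.$$
For the upper bound, restrict $z\mapsto\psi(qz)$ to either half-line and extend it to an odd function. The extension is Lipschitz because $\psi(0)=0$, and it has mean zero. The Gaussian Poincaré inequality states that $\mathrm{Var}\,\Phi(Z)\le\mathbb E\Phi'(Z)^2$. Applying it to both extensions and adding gives $F^2\le q^2A^2$.

(b) We may assume $z\ne0$. Then $z'$ has the same sign as $z$, and $|z'|\ge|z|/2$. By (2), $|\psi'(z)-\psi'(z')|\le3/|z|$. The same difference is at most $2\epsilon^2|z|$, so its square is at most $6\epsilon^2$.

(c) By (b), the functions $\sqrt2\psi'(qZ)$ and $\sqrt2Z\psi'(qZ)$ each move by at most $5\epsilon$ in $L^2$. The function $\sqrt2\psi(qZ)$ moves by at most $3\epsilon^2q$, so its normalization moves by at most $6\epsilon^2q/F(q)$. Now use (6). $\blacksquare$

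### B.2 Proof of Lemma 4.2

(a) The first assertions follow from $0\le\psi'(z)\le\mathbf 1_{z>0}$. For $z>0$ we have $\psi(z)^2\le z^2-z+1/2$. Hence
$$F(q)^2\le(q-\theta)^2+\tfrac12-\theta^2.$$
For $q\ge1$ this gives $F(q)\le q-\theta+0.171/(q-\theta)\le q-\theta+0.3/q$. For $q\le1$ we have $\psi(qz)\ge q^2\psi(z)$, so $F(q)\ge q^2F(1)\ge(1-\theta)q^2\ge0.6q^2$.

(b) The even part of $\psi(z)^2$ is $z^2(2-\mathrm{sech}^2z)/4$. Thus $F^2=q^2(1-d)$, where
$$d(q)=\tfrac12\mathbb E[Z^2\mathrm{sech}^2(qZ)]=\frac\theta{q^3}\int_0^\infty a^2\,\mathrm{sech}^2(a)\,e^{-a^2/(2q^2)}\,da.$$
The function $d$ decreases from $1/2$, and $q^3d(q)$ increases. This gives the stated bounds on $d$.

Since $\int_0^\infty a^2\mathrm{sech}^2a\,da=\pi^2/12$, we have $0\le\vartheta-\frac32q^3d(q)\le Cq^{-2}$. The bounds on $F^3$ now follow from
$$1-\tfrac32d\le(1-d)^{3/2}\le1-\tfrac32d+Cd^2.$$

The function $\psi'(z)^2-\mathbf 1_{z>0}$ is bounded and decays exponentially, and the density of $qZ$ is at most $\theta/q$. Hence $A^2\le1+C/q$ and $R^2\le1+C/q^3$. The last bound follows from $|\psi'(z)-1/2|\le2|z|$. $\blacksquare$

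### B.3 Proof of Lemma 4.3

Given the layers before $\ell$, we have $u_\ell=h\hat q_{\ell-1}g$ for a standard Gaussian vector $g$. Therefore
$$\hat q_\ell=\sqrt{2/p}\;\|\psi(\hat q_{\ell-1}g)\|.$$
This is $(3\hat q_{\ell-1}/\sqrt p)$-Lipschitz in $g$ and has root mean square $F(\hat q_{\ell-1})$, which gives the first part of (a).

For the Huberized ReLU, $\hat q_\ell\le\hat q_{\ell-1}^2\|g_+\|_4^2/\sqrt{2p}$. The function $\|g_+\|_4$ is $1$-Lipschitz and has fourth moment $1.5p$. So $\|g_+\|_4^4\le1.6p$ except with probability $2e^{-c\sqrt p}$, which gives the second part of (a).

Part (b) is the bound on Gaussian matrices. Part (c) follows from Hoeffding's inequality, since each coordinate is that small with conditional probability at most $\omega^3/\sqrt\pi$.

For (d), fix $k<\ell$ and a unit vector $w$. Set $w_k=w$ and $w_j=\Sigma_jV_jw_{j-1}$. Given the layers before $j$, the coordinates of $w_j$ are independent copies of
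$$\sqrt{2/p}\;\|w_{j-1}\|\,\psi'(\hat q_{j-1}Z)\,(aZ+a'Z').$$
Here $Z'$ is an independent standard Gaussian and $a^2+a'^2=1$. The conditional mean of $\|w_j\|^2$ is thus
$$\big(a^2R(\hat q_{j-1})^2+a'^2A(\hat q_{j-1})^2\big)\|w_{j-1}\|^2\le m_j^2\|w_{j-1}\|^2.$$
Since $m_j\ge1/2$, Bernstein's inequality gives $\|w_j\|\le(1+1/L)m_j\|w_{j-1}\|$ except with probability $2e^{-cp/L^2}$. Therefore
$$\|w_{\ell-1}\|\le3\hat\Lambda_{\ell,k}\quad\text{except with probability }2Le^{-cp/L^2}.\tag{7}$$

Partition the coordinates into $O(L^2)$ blocks, each of size at most a sufficiently small multiple of $p/L^2$. Apply (7) to a net on each block. Since $P_{\ell,k}w=U_\ell w_{\ell-1}$, the restriction of $P_{\ell,k}$ to each block has norm at most $18\hat\Lambda_{\ell,k}$. Cauchy–Schwarz over the blocks gives the first claim.

For a fixed unit vector $v$, the variable $v^\top U_\ell w_{\ell-1}$ is conditionally a centered Gaussian with variance at most $2\|w_{\ell-1}\|^2/p$. By (7) and $\omega\le1/L$, we get $|v^\top P_{\ell,k}w|\le\frac\omega2\hat\Lambda_{\ell,k}$ except with probability $4Le^{-c\omega^2p}$. Nets on all pairs of supports of size $N$ contain at most $(9p)^{2N}\le e^{C\omega^3p\log p}$ pairs. A union bound gives the second claim.

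A final union bound over the layers completes the proof. $\blacksquare$

### B.4 Proof of Lemma 4.4

Call a diagonal matrix $D_j$ *admissible* if its entries lie in $[-2,2]$ and at most $N$ entries of $D_j-\Sigma_j$ exceed $3\omega$ in absolute value.

**Step 1: if $\|u-u_j\|\le\rho$, then $\mathrm{diag}\,\phi'(u)$ is admissible.** For $\rho=\omega h$ this follows from the Lipschitz bound on $\phi'$.

For $\rho=\omega^7$, discard the coordinates counted in Lemma 4.3(c). Also discard those that move by more than $\omega^5\|\xi_{j-1}\|/\sqrt p$. There are at most $\rho^2p/(\omega^{10}\|\xi_{j-1}\|^2)\le\omega^3p$ of the latter. Lemma 4.1(b), with $\epsilon=\omega$, applies to every remaining coordinate.

**Step 2: perturbed products.** Let $D_1,\dots,D_L$ be admissible, and put $\tilde P_{\ell,k}=\tilde U_\ell D_{\ell-1}\cdots D_{k+1}\tilde U_{k+1}$. We claim that
$$\|\tilde P_{\ell,k}\|_{op}\le CL^4\hat\Lambda_{\ell,k},\qquad\|\tilde P_{L+1,k}D_k-P_{L+1,k}\Sigma_k\|\le CL^8\omega\hat\Lambda_{L+1,k}.\tag{8}$$

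We use block matrices indexed by $0,\dots,L+1$. Let $\mathbf U$ have the block $U_\ell$ in position $(\ell,\ell-1)$ and zeros elsewhere, and define $\tilde{\mathbf U}$ likewise. Let $\boldsymbol\Sigma$ and $\mathbf D$ be block diagonal, with blocks $\Sigma_j/m_j$ and $D_j/m_j$ for $1\le j\le L$ and zero blocks at the two ends. Then
$$\mathbf P=\mathbf U(I-\boldsymbol\Sigma\mathbf U)^{-1}\qquad\text{and}\qquad\tilde{\mathbf P}=\tilde{\mathbf U}(I-\mathbf D\tilde{\mathbf U})^{-1}$$
are strictly lower triangular, with blocks $P_{\ell,k}/\hat\Lambda_{\ell,k}$ and $\tilde P_{\ell,k}/\hat\Lambda_{\ell,k}$.

Write $\mathbf D=\boldsymbol\Sigma+\mathbf S+\mathbf E$ with $\mathbf S$ and $\mathbf E$ diagonal, where $\|\mathbf E\|_{op}\le6\omega$, $\|\mathbf S\|_{op}\le8$, and $\mathbf S$ has at most $N$ nonzero entries per block. Let $e$ be the unit vector of the output coordinate. Let $\Pi$ project onto that coordinate together with the support of $\mathbf S$. By Lemma 4.3(d),
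$$\|\mathbf P\|_{op}\le CL^2,\qquad\|\Pi\mathbf P\Pi\|_{op}\le(L+2)\omega\le1/16.$$

First insert the sparse perturbation:
$$\mathbf P':=\mathbf U\big(I-(\boldsymbol\Sigma+\mathbf S)\mathbf U\big)^{-1}=\mathbf P(I-\mathbf S\mathbf P)^{-1}=\mathbf P+\mathbf P\Pi\sum_{i\ge0}(\mathbf S\Pi\mathbf P\Pi)^i\,\mathbf S\mathbf P.$$
It follows that $\|\mathbf P'\|_{op}\le CL^4$. Since $e=\Pi e$, it also follows that $\|e^\top(\mathbf P'-\mathbf P)\|\le CL^3\omega$.

Next, $(I-(\boldsymbol\Sigma+\mathbf S)\mathbf U)^{-1}=I+(\boldsymbol\Sigma+\mathbf S)\mathbf P'$ has norm at most $CL^4$. Moreover $\|\tilde{\mathbf U}-\mathbf U\|_{op}\le\omega$, so $\|\mathbf D\tilde{\mathbf U}-(\boldsymbol\Sigma+\mathbf S)\mathbf U\|_{op}\le C\omega$. A Neumann series gives $\|\tilde{\mathbf P}-\mathbf P'\|_{op}\le CL^8\omega$. This proves the first bound in (8). The second follows from
$$e^\top(\tilde{\mathbf P}\mathbf D-\mathbf P\boldsymbol\Sigma)=e^\top(\tilde{\mathbf P}-\mathbf P)\mathbf D+e^\top\Pi\mathbf P\Pi\mathbf S+e^\top\mathbf P\mathbf E.$$

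**Step 3: induction over the layers.** Suppose that (a) holds for all $j<\ell$. By the mean value theorem and Step 1, $\tilde\xi_j-\xi_j=D_j(\tilde u_j-u_j)$ with $D_j$ admissible. Take $D_j=\Sigma_j$ for $j\ge\ell$. With $\Delta_k=\tilde V_k-V_k$,
$$\tilde u_\ell-u_\ell=\Delta_\ell\xi_{\ell-1}+\sum_{k=1}^{\ell-1}\tilde P_{\ell,k}D_k\Delta_k\xi_{k-1}.$$
Now (8) gives the first inequality in (a), and $CL^5\omega\le1$ gives the second.

Thus (a) holds at every layer, and every $\tilde\Sigma_j$ is admissible. Part (b) follows from (8) with $D_j=\tilde\Sigma_j$, together with Lemma 4.3(d). $\blacksquare$

## Appendix C. Proof of Theorem 3.4

Since $p\ge M^{C_0}$, each factor $M^C$ below is smaller than any of the fixed positive powers of $p$ with which it is compared. We use polynomially many events, in $n$ and $L$, each failing with probability at most $2e^{-c\sqrt p}$. Together they fail with probability at most $\delta/2$.

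### C.1 The Network Near Initialization

**Forward signal.** Fix an input. The definition of $K$ gives $1/K\le q_\ell/q_0\le K$. We claim that
$$|\hat q_\ell-q_\ell|\le p^{-1/5}q_\ell\qquad(0\le\ell\le L).\tag{9}$$
Suppose that this holds for all $j<\ell$. Lemmas 4.1(c) and 4.3(a) give
$$|\hat q_{j+1}-q_{j+1}|\le(1+1/L)\kappa(q_j)|\hat q_j-q_j|+2Kq_0p^{-1/4}.$$
Since $\hat q_0=q_0$, we get $|\hat q_\ell-q_\ell|\le6LK^3p^{-1/4}q_\ell$, which proves (9). It follows that $1/(2K)\le\|\xi_\ell\|\le2K$. By Lemma 4.1(c), it also follows that $\hat\Lambda\le2\Lambda$.

**Backward signal.** By Lemma 4.1(a), $A\ge1/\kappa$, and hence $\max\{1,A,R\}\le\kappa A$. Thus $A(q_\ell)\ge1/K$ and $\prod_{\ell<L}A(q_\ell)\ge\Lambda/K$. Hoeffding's inequality, (9) and Lemma 4.1(c) give
$$\sqrt{2/p}\,\|\Sigma_k\|\ge A(q_{k-1})-Cp^{-1/10}.$$

Condition on $u_1,\dots,u_L$. The restrictions of the hidden matrices $V_{k+1}$ to $\xi_k^\perp$ remain independent Gaussian matrices, and $V_{L+1}$ keeps its law. For $k<L$, condition also on $V_{k+2},\dots,V_{L+1}$, which determine $b_{k+1}$. Then
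$$b_k=\Sigma_kV_{k+1}^\top b_{k+1}\in\sqrt{2/p}\,\|b_{k+1}\|\,\Sigma_kg+\mathrm{span}(\Sigma_k\xi_k),$$
where $g$ is a standard Gaussian vector.

Let $Q$ project onto the orthogonal complement of this span. Gaussian concentration gives $\|Q\Sigma_kg\|\ge\|\Sigma_k\|-2-p^{1/4}$. Therefore
$$\|b_k\|\ge\Big(1-\frac1{2L}\Big)A(q_{k-1})\|b_{k+1}\|.$$
The same bound holds for $k=L$ with $\|b_{L+1}\|$ replaced by $2^{-1/2}$. Multiplying, and using $A(q_0)\le3$, gives $\|b_2\|\ge\Lambda/(9K)$.

**Margin.** Let $X$ be the matrix whose columns are the vectors $\xi_1$ of the $n$ inputs. By Bernstein's inequality, each entry of $X^\top X$ is within $p^{-1/4}$ of the corresponding entry of $H$. So $X^\top X\succeq(\lambda/2)I$. By (4), every $w\in\mathbb R^n$ satisfies
$$\Big\|\sum_sw_s\nabla_{V_2}f_{V^{(1)}}(x_s)\Big\|^2\ge\frac{p\lambda}2\cdot\frac{\Lambda^2}{81K^2}\cdot\frac{\|w\|_1^2}n.$$

Apply Lemma 4.4 with $\rho=\omega^7$ on the ball $\mathcal B$ of radius $\tau=\omega^9/\Lambda$ around $V^{(1)}$. By (4), each gradient has norm at most $M^C\sqrt p\,\Lambda$ on $\mathcal B$ and varies there by at most $M^C\omega\sqrt p\,\Lambda$. Choose a sufficiently large absolute constant $a$, and set
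$$\Gamma=M^{-a}\sqrt p\,\Lambda,\qquad G=M^a\sqrt p\,\Lambda.$$
Then, for all $w$, all $s$ and all $V\in\mathcal B$,
$$\Big\|\sum_sw_s\nabla f_{V^{(1)}}(x_s)\Big\|\ge\Gamma\|w\|_1,\qquad\|\nabla f_V(x_s)\|\le G,\qquad\|\nabla f_V(x_s)-\nabla f_{V^{(1)}}(x_s)\|\le\frac\Gamma{20}.\tag{10}$$

Given the hidden layers, each initial output is a centered Gaussian with variance at most $4K^2$. So $J_1\le M^a$, except on a further event of probability at most $\delta/2$. Take $C_1=4a+5$, so that $\alpha\le\Gamma/(20G^3)$.

### C.2 Reaching a Small Loss

Let $g_s=1/(1+e^{y_sf_V(x_s)})$ and $\bar g=\frac1n\sum_sg_s$. If $j_s$ is the loss on example $s$, then $g_s=1-e^{-j_s}\ge\frac12\min\{j_s,1\}$. Hence $\bar g\ge\frac12\min\{J,1/n\}$. By (10), at every point of $\mathcal B$ with $J\le M^a$,
$$\|\nabla J\|\ge\Gamma\bar g/2\ge\mu J,\qquad\text{where }\mu=\Gamma/(4nM^a).$$

Consider a step from such a point that stays in $\mathcal B$. Along it, each output changes by at most $\alpha G^2\le\Gamma/(20G)$. So each $g_s$ changes by at most $g_s\Gamma/(10G)$. By (10), $\nabla J$ changes by at most $\Gamma\bar g/5\le\|\nabla J_t\|/2$. Therefore $J_{t+1}\le J_t-\frac\alpha2\|\nabla J_t\|^2$, which implies
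$$\frac1{J_{t+1}}\ge\frac1{J_t}+\frac{\alpha\mu^2}2,\qquad\|V^{(t+1)}-V^{(t)}\|\le\frac2\mu\log\frac{J_t}{J_{t+1}}.\tag{11}$$

Suppose that all steps before $t$ stay in $\mathcal B$ and that $J_t>e^{-p^{1/4}}$. Summing (11) gives
$$\|V^{(t)}-V^{(1)}\|\le M^Cp^{-1/4}/\Lambda\le\tau/2.$$
The next step has length at most $\alpha G\le1/G\le\tau/2$, so it also stays in $\mathcal B$.

By induction, (11) holds until the first time $t_1$ with $J_{t_1}\le e^{-p^{1/4}}$. Since $\alpha\mu^2\ge M^{-C}$, this time is finite, and $J_t\le M^{C_2}/t$ for $t\le t_1$. By Lemma 4.3(b), $\|V^{(t_1)}\|\le p$.

### C.3 Convergence to Zero

Let $\Theta_t=\log(1/(6nJ_t))$. We prove by induction that, for $t\ge t_1$,
$$J_t\le e^{-p^{1/4}}\qquad\text{and}\qquad\|V^{(t)}\|\le p\Theta_t.\tag{12}$$
Both statements hold at $t_1$. Assume that they hold at $t$.

For $r\ge2$, induction over the layers shows that on $\{\|V\|\le r\}$ each $u_\ell$ and $\xi_\ell$ is bounded by $r^{CL}$ and is $r^{CL}$-Lipschitz in $V$. By (4), $\nabla f_V(x_s)$ is then bounded by $B=r^{CL}/h$ and is $B$-Lipschitz. Take $r=2p\Theta_t$. Since $\log(1/J_t)\ge p^{1/4}$ and $\log(1/h)\le M+\log p$, we have $B\le J_t^{-1/10}$.

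The step has length at most $BJ_t\le1$, and along it each output changes by at most $B^2J_t\le\log2$. So each $g_s$ at most doubles, and $\nabla J$ is Lipschitz along the step with constant $2J_t(B^2+B)\le\sqrt{J_t}$. As $\alpha\le1$,
$$J_{t+1}\le J_t-\alpha\big(1-\sqrt{J_t}\big)\|\nabla J_t\|^2.\tag{13}$$

Since $j_s\le nJ_t\le1$, we have $g_s\ge(1-nJ_t)j_s$ and $y_sf(x_s)\ge\log(1/(2nJ_t))$. The output is linear in the last layer, so
$$\|\nabla J_t\|\,\|V^{(t)}\|\ge-\nabla_{V_{L+1}}J_t\cdot V^{(t)}_{L+1}=\frac1n\sum_sg_sy_sf(x_s)\ge(1-nJ_t)J_t(\Theta_t+\log3).$$
Also $(\sqrt{J_t}+nJ_t)\log(1/J_t)\le\log3$. Together with (12), these give
$$\big(1-\sqrt{J_t}\big)\|\nabla J_t\|\ge\frac{J_t\Theta_t}{\|V^{(t)}\|}\ge\frac{J_t}p.$$
Substituting in (13) yields $J_{t+1}\le J_t(1-\alpha\|\nabla J_t\|/p)$. Hence
$$p(\Theta_{t+1}-\Theta_t)\ge\alpha\|\nabla J_t\|\ge\|V^{(t+1)}\|-\|V^{(t)}\|,$$
which proves (12) at $t+1$.

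The same bounds give $1/J_{t+1}\ge1/J_t+\alpha/p^2\ge1/J_t+1/(p^4\Lambda^2)$. Combined with Appendix C.2, this proves both claims of the theorem. $\blacksquare$

## Appendix D. Proof of Proposition 3.5

By Lemma 4.1(a),
$$\kappa(q)\le\max\{1,R(q)\}\cdot\max\{F(q)/q,\ q/F(q)\}.\tag{14}$$

**Part 1.** By (2), $R(q)\le1+\sqrt2/q$ and $F(q)\le q+1$. For $q\ge\theta$ we have both $F(q)\ge q-\theta$ and $F(q)^2\ge2\mathbb E(\theta Z-\frac12)_+^2>0$. So (14) gives $\kappa(q)\le1+C/q$ for $q\ge\theta$. If $L\le L_{\mathrm H}$, then $q_\ell\ge q_0-\theta\ell\ge\theta(L-\ell)$. Hence $K\le\prod_{j=1}^L(1+C/j)\le L^{C}$.

**Part 2.** Since $A,R\le1$, we have $\Lambda=1$, and (14) gives $K=q_0/q_L$.

If $L+1\le L_{\mathrm H}$, then $K\le L_{\mathrm H}/(L_{\mathrm H}-L)\le L+1$. Otherwise $q_0\le L+1$. In this case let $\ell_0=\lfloor L_{\mathrm H}\rfloor-1$, so that $q_{\ell_0}\ge\theta$ and $0\le L-\ell_0\le L-L_{\mathrm H}+2$. Lemma 4.2(a) gives
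$$0.6\,q_L\ge(0.6\,\theta)^{2^{L-\ell_0}}\ge\exp(-6\cdot2^{L-L_{\mathrm H}}).$$

**Part 3.** By Lemma 4.2(b) and $R\le3$,
$$\log R(q)\le C\min\{1,q^{-3}\}\le C\log(q/F(q)).$$
So (14) gives $K\le(q_0/q_L)^C$. Moreover $q_\ell^3\ge\vartheta(L_{\mathrm S}-\ell)$ and $q_{\ell+1}\ge q_\ell/\sqrt2$. Use the first bound up to layer $\min\{L,\lfloor L_{\mathrm S}\rfloor-1\}$ and the second after it. This gives
$$q_0/q_L\le2(L+1)^{1/3}2^{(L-L_{\mathrm S})_+/2}.$$

**Part 4.** Let $\zeta(z)=\frac\pi4(1+\tanh z)$. Then $\psi(z)=z\sin\zeta(z)$ and $\psi(-z)=-z\cos\zeta(z)$. Therefore
$$\psi(z)^2+\psi(-z)^2=z^2,\qquad\psi'(z)^2+\psi'(-z)^2=1+z^2\zeta'(z)^2.$$
The first identity gives $F(q)=q$. Since $\zeta'$ is positive and decays exponentially, the second gives $A(q)^2\ge1+c/q$ and $R(q)^2\le1+C/q^3$ for $q\ge1$. If $\beta$ is smaller than a suitable constant, then $R(q_0)\le A(q_0)$. Every $q_\ell$ equals $q_0$, so $K=1$. $\blacksquare$
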